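# Bilinear Mappings that Represent Every Operator

Claude

*Autonomous unpublished manuscript*

We ask whether a topological vector space $X$ of dimension greater than one can carry a continuous bilinear mapping $a:X\times X\to X$ such that every continuous linear operator on $X$ is of the form $a(x,\cdot)$. Although no Hilbert space can, two affirmative answers are obtained. For each $0<p<1$ there is a separable $p$-Banach example, in which the norm of $x$ can be controlled by that of the operator. There is also a dense Baire subspace of $\ell_2$ in which $x$ exists and is unique, and the separable Banach spaces having such a subspace are characterized. The case in which $X$ is a Banach space of trivial type is not decided.

*Keywords:* Lax–Milgram theorem, bilinear mappings, quasi-Banach spaces, spaces with few operators

*2020 Mathematics Subject Classification:* 47A07, 46A16, 46C05, 47L10

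**Contents**

1. Introduction
2. Two obstructions and a Hilbertian model
3. A complete example
4. Dense subspaces with unique representation

## 1. Introduction

By a *Lax–Milgram theorem* one usually means a result that solves the equation

$$T=a(x,\cdot),$$

where $a:E\times F\to G$ is a continuous bilinear mapping, $T:F\to G$ is a given continuous linear operator and $x\in E$ is the unknown. The original result [9] is scalar-valued:

**Theorem 1.1 (Lax–Milgram).** *If $a$ is a continuous and coercive bilinear form on a real Hilbert space $H$, then every $f\in H^*$ equals $a(x,\cdot)$ for exactly one $x\in H$. Moreover $\|x\|\le C\|f\|$, with $C$ independent of $f$.*

Thus one has existence, uniqueness and stability. Extensions to reflexive and locally convex spaces can be found in [6, 13], and vector-valued versions in [10, 15]. For reflexive $E$, M. Ruiz Galán used a minimax theorem to characterize the solvability of the equation for a single operator $T$ [14, Theorem 3.2].

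At the end of Section 3 of [14] he recalls a question of V. V. Semenov [15, Problem 1]: must every continuous bilinear mapping $\ell_2\times\ell_2\to\ell_2$ fail to represent some operator? In this form the answer is yes, because $\ell_2$ is separable and its space of operators is not. That argument depends on the abundance of operators on $\ell_2$, and it leaves untouched the question of whether the failure is a general law.

Let us be precise. All spaces are real and Hausdorff, $\mathrm L(E,F)$ is the space of continuous linear operators from $E$ into $F$, and $\mathrm L(X):=\mathrm L(X,X)$. We call a topological vector space $X$ *self-representing* if there is a jointly continuous bilinear mapping $a:X\times X\to X$ with

$$\{a(x,\cdot):x\in X\}=\mathrm L(X). \tag{1}$$

The real line has this property. Does any space of larger dimension have it?

We answer affirmatively in two ways, each giving up one property of a Banach space.

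- In Theorem 3.6 we give up local convexity. For every $0<p<1$ we construct an infinite-dimensional, separable, self-representing $p$-Banach space. Here existence and stability hold, so $\mathrm L(X)$ is isomorphic to a quotient of $X$.
- In Corollary 4.7 we give up completeness. An explicit bilinear mapping on $\ell_2$ satisfies (1), with uniqueness, on a dense Baire subspace. Hence Semenov's question has a negative answer for inner product spaces. This follows from Theorem 4.6, which characterizes the infinite-dimensional separable Banach spaces that have such a subspace.

Proposition 2.1 shows that stability is impossible in normed spaces of nontrivial type and dimension greater than one. We do not decide whether a Banach space of dimension greater than one can be self-representing.

Spaces with few operators, or with a prescribed algebra of operators, have a long history. We mention the rigid spaces of Waelbroeck [17] and of Kalton and Roberts [8], and the Banach spaces of Shelah [16], Gowers and Maurey [5], and Argyros and Haydon [2]. Our problem differs in that the algebra cannot be prescribed independently of the space. It must be parametrized by $X$, and it must contain the operators $a(\cdot,y)$ created by the parametrization. The closest precedent we know is algebraic: the generalized $E$-algebras of Göbel, Herden and Shelah [4], which are isomorphic to their own algebras of module endomorphisms.

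Two of our techniques are borrowed. Section 3 uses the idea behind the rigid space of [8] (see also [7]), in which vectors are identified with averages of very small vectors in widely separated finite-dimensional blocks. Section 4 eliminates unwanted operators by transfinite induction, as Pol [12] and van Mill [11] did for mappings of incomplete normed spaces, and in the spirit of Corner's realization theorem [3]. The model of Section 2 is what allows these techniques to be combined with (1).

## 2. Two obstructions and a Hilbertian model

We write $f\otimes y$ for the operator $x\mapsto f(x)y$. For type and Dvoretzky's theorem we refer to [1].

**Proposition 2.1.** *Let $X$ be a locally convex space of dimension greater than one, and let the continuous bilinear mapping $a$ satisfy (1).*

(i) *$X$ is infinite-dimensional and normable.*

(ii) *If $X$ has type $r>1$, then $x\mapsto a(x,\cdot)$ is not an open mapping onto $\mathrm L(X)$. In particular, $X$ is not complete.*

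**Proof.** (i) A finite dimension $n$ would satisfy $n\ge n^2$, so $X$ is infinite-dimensional. Fix $y_0\in X$ and $f_0\in X^*$ with $f_0(y_0)=1$, and a continuous seminorm $\nu$ with $|f_0(a(x,y))|\le\nu(x)\nu(y)$. Representing $f\otimes y_0$ shows that each $f\in X^*$ is bounded on the unit ball of $\nu$. This neighbourhood of zero is therefore weakly bounded, hence bounded, and $X$ is normable.

(ii) If the mapping were open, $\mathrm L(X)$ would have type $r$. By Dvoretzky's theorem, for every $n$ there are $y_1,\dots,y_n\in X$ and $f_1,\dots,f_n\in X^*$ such that both $\|\sum t_iy_i\|$ and $\|\sum t_if_i\|$ lie between $\|t\|_2$ and $2\|t\|_2$. Then

$$\max_i|t_i|\le\Big\|\sum_i t_if_i\otimes y_i\Big\|\le4\max_i|t_i|.$$

So $\mathrm L(X)$ contains the spaces $\ell_\infty^n$ uniformly, and has no nontrivial type. The last assertion follows from the open mapping theorem. □

We now construct a bilinear mapping on $\ell_2$ that represents all the operators which it obviously generates.

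Let $W$ be the set of finite words in the letters $1,2,\dots$, including the empty word $\mathbf 1$. Put $\omega(w):=|w|+1$, where $|w|$ is the length of $w$. Let $\mathcal A$ be the Hilbert space of formal sums $\eta=\sum_w\eta(w)w$ with

$$\|\eta\|^2:=\sum_w\omega(w)^2\eta(w)^2<\infty .$$

Words are multiplied by concatenation.

**Lemma 2.2.** *For every finite family $(\xi_u)$ in $\mathcal A$, indexed by words,*

$$\Big\|\sum_u\omega(u)^{-1}u\,\xi_u\Big\|\le3\Big(\sum_u\|\xi_u\|^2\Big)^{1/2}.$$

*In particular, $\mathcal A$ is a unital algebra and $\|\eta\xi\|\le3\|\eta\|\|\xi\|$.*

**Proof.** The coefficient of $w$ on the left, multiplied by $\omega(w)$, is

$$\sum_{uv=w}\frac{\omega(w)}{\omega(u)\omega(v)}\,\omega(v)\xi_u(v).$$

The fraction is at most $1/\omega(u)+1/\omega(v)$, so its squares add up to at most $4\sum n^{-2}<9$. Apply the Cauchy–Schwarz inequality and sum over $w$. For the last assertion take $\xi_u=\omega(u)\eta(u)\xi$. □

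Let $H:=\ell_2$, with basis $(e_j)$, and let $\|V\|_2$ denote the Hilbert–Schmidt norm of an operator $V$. Fix an injection $\tau$ of $W$ into the powers of $5$. For $h\in H$ and a letter $j$, define

$$j\cdot h:=\sum_{i\ge1}h(2^i3^j)e_i,\qquad \theta(h):=\sum_w\frac{h(\tau(w))}{\omega(w)}\,w,\qquad \widehat h:=\sum_jh(j)\,j .$$

Thus $\theta(h),\widehat h\in\mathcal A$, with $\|\theta(h)\|\le\|h\|$ and $\|\widehat h\|=2\|h\|$.

Words act on $H$ by composition. Since $\sum_j\|j\cdot h\|^2\le\|h\|^2$, we have $\sum_{|w|=n}\|w\cdot h\|^2\le\|h\|^2$ for every $n$. The vectors $w/\omega(w)$ form an orthonormal basis of $\mathcal A$. Hence $H$ is an $\mathcal A$-module, and

$$\eta\mapsto\eta\cdot h\ \text{ has Hilbert–Schmidt norm at most }2\|h\|. \tag{2}$$

Given a Hilbert–Schmidt operator $V$ on $H$ and $\eta\in\mathcal A$, let $[V,\eta]\in H$ have coordinate $\langle Ve_j,e_i\rangle$ at $2^i3^j$, coordinate $\omega(w)\eta(w)$ at $\tau(w)$, and zero elsewhere. Then

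$$j\cdot[V,\eta]=Ve_j,\qquad\theta([V,\eta])=\eta,\qquad\|[V,\eta]\|^2=\|V\|_2^2+\|\eta\|^2. \tag{3}$$

**Definition 2.3.** A continuous bilinear mapping $b:Z\times Z\to Z$ on a Banach space is *saturated* if $\{b(x,\cdot):x\in Z\}$ is a subalgebra of $\mathrm L(Z)$ that contains the identity, the finite rank operators and all the operators $b(\cdot,y)$.

**Proposition 2.4.** *The mapping*

$$b(x,y):=\widehat y\cdot x+\theta(x)\cdot y,\qquad(x,y\in H), \tag{4}$$

*is saturated, and $\{x:b(x,\cdot)=0\}$ is infinite-dimensional.*

**Proof.** The operator $y\mapsto\widehat y\cdot x$ is Hilbert–Schmidt. By (3), the operators $b(x,\cdot)$ are therefore exactly the sums of a Hilbert–Schmidt operator and the action of an element of $\mathcal A$. These form a unital algebra containing the finite rank operators.

By (2), $x\mapsto\theta(x)\cdot y$ is Hilbert–Schmidt, so $b(\cdot,y)$ is also such a sum. Finally, $b(e_{7^n},\cdot)=0$ for all $n\ge1$. □

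## 3. A complete example

Throughout this section $0<p<1$ and $\Lambda:=3^{1/p}$. A *$p$-Banach space* is a complete quasi-normed space in which $\|x+y\|^p\le\|x\|^p+\|y\|^p$. The open mapping theorem holds in such spaces [7].

We shall construct an $\mathcal A$-module $X$ and a module mapping $\pi:X\to H$ with two properties. First, every operator on $X$ is the action of an element of $\mathcal A$ plus an operator that factors through $\pi$. Second, an analogue of (3) holds in $X$. Formula (4) will then give the required bilinear mapping.

For $k\ge0$, let $W_k$ be the set of words of length at most $k$ in the letters $1,\dots,k$. Put $\mathcal A_k:=\operatorname{span}W_k$ and $H_k:=\operatorname{span}\{e_1,\dots,e_k\}$, with orthogonal projections $P_k$ and $Q_k$ respectively.

A *module of order $k$* is a vector space on which the letters act linearly, in such a way that all words outside $W_k$ act as zero. The algebra $\mathcal A$ acts on it by $\eta\cdot x:=\sum_{w\in W_k}\eta(w)\,w\cdot x$. Examples are $H_k$, and $\mathcal A_k$ with $\eta\cdot\xi:=P_k(\eta\xi)$.

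We first describe the underlying space, leaving some parameters free. Given integers $N_k\ge2$, put

$$G_k:=\mathbb R\times\mathcal A_k\times\mathcal A_k^{N_k},\qquad(k\ge1).$$

We call the $N_k+2$ Euclidean factors of $G_k$ its *cells*. Let $E$ be the $\ell_p$-sum of all the cells, and let $E_k:=G_1\oplus\dots\oplus G_k$, with $E_0:=\{0\}$. For $z\in E$, we denote by $z^F$ its component in a cell $F$ and by $z_{\le k}$ its component in $E_k$.

Define isometries $d_k:\mathcal A_k\to G_k$ by

$$d_k\xi:=\big(0,0,N_k^{-1/p}(\xi,\dots,\xi)\big).$$

Let $D$ be the closed span of their ranges, and let $D_k:=D\cap E_k$. Suppose that we are given linear mappings $J_k:\mathcal A_k\to E_{k-1}$ with

$$\|J_k\|^p\le1/32,\qquad\|J_k\|\le1/k. \tag{5}$$

Then $J(\sum d_k\xi_k):=\sum J_k\xi_k$ defines an operator $J:D\to E$ with $\|J\|^p\le1/32$, and so

$$\|\rho\|^p\le\tfrac32\|\rho-J\rho\|^p,\qquad(\rho\in D). \tag{6}$$

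In particular $(I-J)D$ is closed. We set

$$X:=E/(I-J)D,\qquad X_k:=E_k/(I-J)D_k,$$

and write $q$ for the quotient mappings.

Suppose that $z\in E_k$, that $z'_{\le k}=0$, and that $\rho\in D$ is split as $\rho'+\rho''$ with $\rho':=\rho_{\le k}$. Then

$$\|z+z'+\rho-J\rho\|^p\ge\|z+\rho'-J\rho'\|^p+\|z'+\rho''\|^p-\|J\rho''\|^p. \tag{7}$$

Taking $z'=0$ shows that $X_k$ embeds isometrically in $X_{k+1}$ and in $X$. The union $X_\infty$ of the $X_k$ is dense in $X$, so $X$ is a separable $p$-Banach space. Note that $X_k$ depends only on the parameters with index at most $k$.

The next two lemmas control operators from $H$ into $X$.

**Lemma 3.1.** *Let $V\in\mathrm L(H,X_k)$ and $g_1,\dots,g_n\in H$. There are $z_j\in E_k$ with $qz_j=Vg_j$ and*

$$\sum_F\Big(\sum_j\|z_j^F\|^2\Big)^{p/2}\le9\|V\|^p\Big(\sum_j\|g_j\|^2\Big)^{p/2},$$

*where $F$ runs over the cells of $E_k$.*

**Proof.** Let $\mathbb E$ denote the average over all signs $\varepsilon_j=\pm1$. Since $E_k$ is finite-dimensional, we can choose preimages $z_j$ of $Vg_j$ that minimize $\mu:=\mathbb E\|\Phi\|^p$, where $\Phi:=\sum\varepsilon_jz_j$. Put $\delta:=\mathbb E\|q\Phi\|^p$. We claim that $\mu\le3\delta$.

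For each choice of signs take $\rho\in D_k$ with $\|\Phi-\rho+J\rho\|=\|q\Phi\|\le\|\Phi\|$. By (6), $\|\rho\|^p\le3\|\Phi\|^p$, whence

$$\mathbb E\|\Phi-\rho\|^p\le\delta+3\mu/32.$$

Choose indices $i_m\le N_m$, for $m\le k$, uniformly at random. Let $\Pi:E_k\to D_k$ be the linear projection that acts on $G_m$ by

$$\big(t,\zeta,(\xi_i)_i\big)\mapsto\big(0,0,(\xi_{i_m},\dots,\xi_{i_m})\big).$$

For every $z$, the average of $\|\Pi z\|^p$ over the indices is at most $\|z\|^p$. The vectors $z_j-\Pi z_j+J\Pi z_j$ are again preimages of $Vg_j$, and their signed sum is

$$(\Phi-\rho)-\Pi(\Phi-\rho)+J\Pi\Phi .$$

Minimality and averaging over the indices give $\mu\le2(\delta+3\mu/32)+\mu/32$. This proves the claim.

In a Euclidean space $\mathbb E\|\sum\varepsilon_jx_j\|^4\le3(\sum\|x_j\|^2)^2$. Hölder's inequality then yields

$$\Big(\sum\|x_j\|^2\Big)^{p/2}\le3\,\mathbb E\Big\|\sum\varepsilon_jx_j\Big\|^p .$$

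Applying this in each cell bounds the left side of the statement by $3\mu\le9\delta$. Finally, $\delta\le\|V\|^p(\sum\|g_j\|^2)^{p/2}$. □

The second lemma is a variant of Pitt's theorem.

**Lemma 3.2.** *If $V\in\mathrm L(H,X)$, then $\|V-VQ_m\|\to0$.*

**Proof.** Let $z,z'$ be as in (7), with $k\ge1$. In computing $\|q(z+z')\|$ it suffices, by (6), to consider those $\rho$ with $\|\rho\|^p\le3\|z+z'\|^p$. Moreover,

$$\|qz'\|^p\le\|z'+\rho''\|^p+\|J\rho''\|^p\quad\text{and}\quad\|J\rho''\|\le\|\rho\|/k .$$

Thus (7) gives

$$\|q(z+z')\|^p\ge\|qz\|^p+\|qz'\|^p-6k^{-p}\|z+z'\|^p .$$

Consequently, if $(z_n)$ is bounded in $E$, tends to zero in each cell, and satisfies $\|qz_n\|^p\to\alpha$, then

$$\liminf_n\|x+qz_n\|^p\ge\|x\|^p+\alpha,\qquad(x\in X). \tag{8}$$

To see this, apply the preceding inequality to the $E_k$-component of a preimage of $x$ and to $z_n-(z_n)_{\le k}$. Then let $n\to\infty$, and afterwards $k\to\infty$.

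If the lemma fails, there is an orthonormal sequence $(g_n)$ with $\inf\|Vg_n\|>0$. Take bounded preimages of the $Vg_n$ and pass to a subsequence converging in each cell. After passing to a further subsequence, we can write $Vg_n=x+qz_n$ with $(z_n)$ as in (8).

Given $N$, apply (8) $N$ times, starting from the vector $Nx$. We obtain $n_1<\dots<n_N$ with

$$N^p\|x\|^p+N\alpha-1\le\|V(g_{n_1}+\dots+g_{n_N})\|^p\le N^{p/2}\|V\|^p .$$

Since $N$ is arbitrary, $x=0$ and $\alpha=0$. This contradicts $\inf\|Vg_n\|>0$. □

We now choose the parameters recursively. At the same time we make each $X_k$ a module of order $k$ and define a module mapping $\pi:X_k\to H$ with finitely supported values. Both extend the structure on $X_{k-1}$, and we start from $X_0=\{0\}$.

Once $X_m$ has been constructed, let $\mathcal T_m$ be the compact set of all quadruples $(y,h,V,\eta)$ such that

$$\begin{gathered}y\in X_m,\quad\pi y=0,\quad\|y\|\le1;\qquad h\in H_m,\quad\|h\|\le1/2;\\ V\in\mathrm L(H,X_m),\quad V=VQ_m,\quad\|V\|\le\Lambda^{-3};\qquad\eta\in\mathcal A_m,\quad\|\eta\|\le1/2.\end{gathered}$$

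To the integers $k=2^m(2n-1)$, $n\ge1$, assign quadruples $(y_k,h_k,V_k,\eta_k)\in\mathcal T_m$ so that every element of $\mathcal T_m$ is the limit of a subsequence of them. All these integers exceed $m$, so the $k$-th quadruple is available at step $k$.

At step $k$, take a linear mapping $B_k:\mathcal A_k\to E_{k-1}$ with $qB_k\xi=\xi\cdot y_k$. Choose $0<\lambda_k\le1$ so small that $J_k:=\lambda_kB_k$ satisfies (5) and

$$\|J_k\|\le\lambda_i/k,\qquad(1\le i<k). \tag{9}$$

Then choose $N_k\ge2$ so large that

$$z_1,\dots,z_{N_k}\in E_{k-1},\ \ \|z_i\|\le1\ \ \Rightarrow\ \ \Big\|N_k^{-1/p}\sum_iz_i\Big\|\le\lambda_k/k. \tag{10}$$

This is possible because the unit ball of $E_{k-1}$ has bounded convex hull and $N^{1-1/p}\to0$. It is here that $p<1$ is essential.

Let $s_k$ be the vector $1$ in the first cell of $G_k$. Let $v_k,u_{k,1},\dots,u_{k,N_k}$ be the word $\mathbf 1$ in the remaining cells, in that order. On $X_{k-1}\oplus G_k$ we use the given actions on $X_{k-1}$ and on the copies of $\mathcal A_k$, and we put

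$$j\cdot s_k:=V_ke_j .$$

This is a module of order $k$. Indeed, if $wj\notin W_k$, then $j>k$ or $w\notin W_{k-1}$, and in both cases $w\cdot V_ke_j=0$.

Extend $\pi$ by

$$\pi s_k:=[\pi V_k,\eta_k],\qquad\pi(\xi\cdot v_k):=\xi\cdot h_k,\qquad\pi(\xi\cdot u_{k,i}):=0,\qquad(\xi\in\mathcal A_k).$$

These values are finitely supported, and $\pi$ is a module mapping by (3).

As a vector space, $X_k$ is the quotient of $X_{k-1}\oplus G_k$ by

$$\{d_k\xi-\lambda_k\,\xi\cdot y_k:\xi\in\mathcal A_k\}. \tag{11}$$

This is a submodule on which $\pi$ vanishes. So the action and $\pi$ pass to $X_k$, which completes the recursion.

**Lemma 3.3.** *For $x\in X_\infty$ and $\eta\in\mathcal A$ we have $\|\eta\cdot x\|\le\Lambda\|\eta\|\|x\|$ and $\|\pi x\|\le\|x\|$.*

**Proof.** We show by induction on $k$ that every cell $F$ of $E_k$ satisfies

$$\Big\|\sum_w\omega(w)^{-1}w\cdot qz_w\Big\|\le\Lambda\Big(\sum_w\|z_w\|^2\Big)^{1/2}\quad\text{and}\quad\|\pi q|_F\|_2\le1 \tag{12}$$

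for all finite families $(z_w)$ in $F$. This suffices. Taking $z_w=\omega(w)\eta(w)z$ gives the first estimate of the lemma on each cell, and the second is immediate there. Both then pass to the $\ell_p$-sum and to its quotient.

Assume (12) for the cells of $E_{k-1}$. Since $\|V_k\|\le\Lambda^{-3}$ and $9=\Lambda^{2p}$, Lemma 3.1 gives

$$\Big\|\sum_u\omega(u)^{-1}u\cdot V_kg_u\Big\|\le\Big(\sum_u\|g_u\|^2\Big)^{1/2} \tag{13}$$

for every finite family $(g_u)$ in $H$.

Next apply Lemma 3.1 to the vectors $g_j:=(\pi V_k)^*e_j$, of which only finitely many are nonzero. We get

$$\begin{aligned}\|\pi V_k\|_2^2&=\sum_j\langle\pi V_kg_j,e_j\rangle=\sum_F\sum_j\langle z_j^F,(\pi q|_F)^*e_j\rangle\\&\le\sum_F\Big(\sum_j\|z_j^F\|^2\Big)^{1/2}\le\Lambda^2\|V_k\|\,\|\pi V_k\|_2 .\end{aligned}$$

Hence $\|\pi V_k\|_2\le1/3$, and $\|\pi qs_k\|\le1$ by (3).

For finitely many scalars $t_w$ we can write

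$$\sum_w\omega(w)^{-1}t_w\,w\cdot qs_k=t_{\mathbf 1}\,qs_k+\sum_u\omega(u)^{-1}u\cdot V_kg_u,\qquad g_u:=\frac{\omega(u)}{\omega(u)+1}\sum_jt_{uj}e_j .$$

By (13), the $p$-th power of the norm of this vector is at most $2(\sum t_w^2)^{p/2}$. This proves (12) for the first cell of $G_k$.

For the other cells, the first inequality in (12) follows from Lemma 2.2. The second follows from (2) for the cell of $v_k$, and is trivial for the rest. □

The action of $\mathcal A$ and the mapping $\pi$ therefore extend continuously to $X$. Put $Y:=X_\infty\cap\ker\pi$.

**Lemma 3.4.** *Let $T\in\mathrm L(X)$ with $\|T\|<1$, and let $y\in Y$. Then $Ty=\eta\cdot y$ for some $\eta\in\mathcal A$ with $\|\eta\|\le\Lambda$.*

**Proof.** We may assume that $y\in X_m$ and $\|y\|\le1$. Let $k$ run through an infinite set along which $y_k\in X_m$ and $y_k\to y$. Choose preimages $\tilde z$ of $Ty$ and $\tilde z_k$ of $Ty_k$, with $\|\tilde z\|<1$ and $\tilde z_k\to\tilde z$. We consider only those $k$ with $\|\tilde z_k\|\le1$.

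For such a $k$, take preimages $z_i$ of $Tqu_{k,i}$ with $\|z_i\|\le1$, and put $z:=N_k^{-1/p}\sum_iz_i$. Then $\|z\|\le1$, and $\|z_{\le k-1}\|\le\lambda_k/k$ by (10). By (11),

$$qz=Tq\,d_k\mathbf 1=\lambda_kTy_k .$$

Therefore $\lambda_k\tilde z_k-z=\rho-J\rho$ for some $\rho\in D$, and $\|\rho\|\le\Lambda$ by (6).

Write $\rho=\rho'+d_k\xi_k+\rho''$, with $\rho'\in D_{k-1}$ and $\rho''_{\le k}=0$. Take components in $E_{k-1}$, apply $q$ and divide by $\lambda_k$. Since $q(\rho'-J\rho')=0$, we obtain

$$q\big((\tilde z_k)_{\le k-1}\big)+\xi_k\cdot y_k=\lambda_k^{-1}q\big((z-J\rho'')_{\le k-1}\big).$$

By (9), $\|J\rho''\|\le\Lambda\lambda_k/k$. So the right side tends to zero, and $-\xi_k\cdot y_k\to Ty$.

Now $\xi_k\cdot y_k=(P_m\xi_k)\cdot y_k$ and $\|\xi_k\|\le\Lambda$. Any cluster point $\eta$ of $(-P_m\xi_k)$ in the finite-dimensional space $\mathcal A_m$ has the required properties. □

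**Proposition 3.5.** *Every $T\in\mathrm L(X)$ is of the form $Tx=V\pi x+\zeta\cdot x$, with $V\in\mathrm L(H,X)$ and $\zeta\in\mathcal A$.*

**Proof.** Assume $\|T\|<1$, and put $u_k:=qu_{k,1}\in Y$. By Lemma 3.4, $Tu_k=\zeta_k\cdot u_k$ with $\|\zeta_k\|\le\Lambda$.

Let $y\in Y\cap X_{k-1}$. The same lemma shows that $Ty\in X_{k-1}$ and that $T(y+u_k)=\eta\cdot(y+u_k)$ for some $\eta$. Thus

$$(\eta-\zeta_k)\cdot u_k=Ty-\eta\cdot y\in X_{k-1}.$$

By (11), the vector $(\eta-\zeta_k)\cdot u_{k,1}$ of $G_k$ then lies in $d_k\mathcal A_k$. As $N_k\ge2$, this forces $P_k(\eta-\zeta_k)=0$. Hence $Ty=\eta\cdot y=\zeta_k\cdot y$.

If $\zeta$ is the weak limit of a subsequence of $(\zeta_k)$, it follows that $Ty=\zeta\cdot y$ for all $y\in Y$.

It remains to factor $T-\zeta$ through $\pi$. Let $h\in H_m$ with $\|h\|=1/2$. It is the limit of a sequence of vectors $h_k=\pi qv_k\in H_m$. In particular $\pi(X_\infty)\supset H_m$, so there is a linear mapping $S:H_m\to X_\infty$ with $\pi S=I$. For suitable $k$, the vector $qv_k+S(h-h_k)$ is a preimage of $h$ of norm at most $2$.

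So every finitely supported $h$ has a preimage in $X_\infty$ of norm at most $4\|h\|$. The formula

$$V\pi x:=Tx-\zeta\cdot x,\qquad(x\in X_\infty),$$

therefore defines a bounded operator on the finitely supported vectors. Its extension to $H$ is the required $V$. □

We arrive at the first of our main results.

**Theorem 3.6.** *For every $0<p<1$ there exist an infinite-dimensional separable $p$-Banach space $X$, a continuous bilinear mapping $a:X\times X\to X$ and a constant $C$ such that*

$$T\in\mathrm L(X)\ \Rightarrow\ \text{there exists }x\in X\text{ with }T=a(x,\cdot)\text{ and }\|x\|\le C\|T\|.$$

*In particular, $\mathrm L(X)$ is isomorphic to a quotient of $X$.*

**Proof.** Let $X$ be the space just constructed. It is infinite-dimensional, since $\pi(X)$ contains every $H_m$. By Lemma 3.3,

$$a(x,y):=\widehat{\pi y}\cdot x+\theta(\pi x)\cdot y$$

is a continuous bilinear mapping, and

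$$\Theta x:=\big(g\mapsto\widehat g\cdot x,\ \theta(\pi x)\big)$$

defines a bounded operator $\Theta:X\to\mathrm L(H,X)\times\mathcal A$.

By construction, $\Theta(qs_k)=(V_k,\eta_k)$ and $\|qs_k\|\le1$. By Lemma 3.2 and the density of $X_\infty$, the closure of the set of these pairs contains every $(V,\eta)$ with $\|V\|<\Lambda^{-3}$ and $\|\eta\|\le1/2$. Since $X$ is complete, the usual iteration in the proof of the open mapping theorem shows that $\Theta$ is onto.

Given $T$, take $V$ and $\zeta$ from Proposition 3.5, and take $x$ with $\Theta x=(V,\zeta)$. Then

$$a(x,y)=V\pi y+\zeta\cdot y=Ty,\qquad(y\in X).$$

The constant $C$ comes from the open mapping theorem applied to $x\mapsto a(x,\cdot)$. □

## 4. Dense subspaces with unique representation

In this section $Z$ is an infinite-dimensional separable Banach space and $\mathfrak c$ is the cardinality of the continuum. For a continuous bilinear mapping $b:Z\times Z\to Z$ we write

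$$L_x:=b(x,\cdot),\qquad R_x:=b(\cdot,x),\qquad N:=\{x:L_x=0\}.$$

We shall choose generators of a subspace one at a time, subject to many requirements of linear independence. The first lemma allows us to meet them simultaneously.

A *condition* on a closed affine subspace $C\subset Z$ is a finite list of continuous polynomial mappings $C\to Z$. It *holds* at $z$ if their values at $z$ are linearly independent, and it is *satisfiable* if it holds somewhere.

**Lemma 4.1.** *Let $G$ be a dense $G_\delta$ subset of $C$. Given fewer than $\mathfrak c$ satisfiable conditions, the points of $G$ at which they all hold are dense in $C$.*

**Proof.** We may assume that $C$ is a linear subspace. For each condition, a suitable determinant of functional values is a nonzero continuous scalar polynomial $P$ such that the condition holds wherever $P\ne0$.

Let $(c_n)$ be dense in $C$ and let $t_1<t_2<\cdots$ be the positive zeros of the sine. Choose integers $k_n\ge1$ with $2^{-k_n}\|c_n\|\le2^{-n}$. The series

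$$\gamma(t):=\sum_n\Big(\frac{\sin(t-t_n)}{t-t_n}\Big)^{k_n}c_n$$

converges uniformly for complex $t$ in compact sets. It defines an analytic curve $\gamma:\mathbb R\to C$ with $\gamma(t_n)=c_n$.

By Baire's theorem there is $z_0\in C$ with $z_0+\gamma(t)\in G$ for all rational $t$. The set of real $t$ with this property is a dense $G_\delta$, so it has $\mathfrak c$ points in every interval.

Each function $P(z_0+\gamma(t))$ is analytic, and it is not identically zero because the curve is dense in $C$. So it has only countably many zeros. Removing the zeros of all these functions leaves a dense set of parameters, and hence a dense set of points. □

Until the end of Proposition 4.5, assume that $b$ is saturated and $\dim N=\infty$.

Consider symbols of two kinds, *ordinary* and *special*. We define *monomials* recursively. Every symbol is a monomial. If $m,m'$ are monomials and $m$ is not a special symbol, then the formal product $(mm')$ is a monomial. When vectors are assigned to the symbols, monomials are evaluated by means of $b$.

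We reserve countably many symbols of each kind as *variables*. Ordinary variables may take any value in $Z$, and special variables any value in $N$.

Let $(g_\beta)_{\beta<\alpha}$ be a family of vectors, each attached to its own further symbol of one of the two kinds. We call it *free* if, for every finite set of monomials in these symbols and the variables, some assignment of the variables makes their values linearly independent. We denote by $X_\alpha$ the span of the values of the monomials without variables.

**Lemma 4.2.** *The empty family is free.*

**Proof.** Let $\mathcal M$ be a finite set of monomials in the variables, enlarged so as to contain both factors of each of its products. Choose functionals $f_m\in Z^*$, for $m\in\mathcal M$, with linearly independent restrictions to $N$. In order of decreasing length of $m$, choose $w_m\in Z$ with

$$L_{w_m}=\sum_{m':\,(mm')\in\mathcal M}f_{m'}\otimes w_{(mm')},\qquad f_{m'}(w_m)=\delta_{m,m'}\quad(m'\in\mathcal M).$$

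The first requirement can be met because $b$ is saturated. The second is then met by adding an element of $N$.

If $m$ is a special variable, the sum is empty and $w_m\in N$. Also $b(w_m,w_{m'})=w_{(mm')}$ whenever $(mm')\in\mathcal M$. So assigning $w_m$ to each variable $m$ gives every $m\in\mathcal M$ the value $w_m$. These vectors are linearly independent. □

**Lemma 4.3.** *Let $(g_\beta)_{\beta<\alpha}$ be free. Adjoin a new symbol, and let its value $z$ range over $C$. Here $C=Z$ if the symbol is ordinary, and $C$ is any fixed coset $z_0+N$ if it is special. Let $\mathcal M$ be a finite set of monomials in the enlarged alphabet.*

(i) *For some assignment of the variables, the condition $(m(z))_{m\in\mathcal M}$ is satisfiable on $C$.*

(ii) *If $\mathcal M$ contains no variables and $y\notin X_\alpha$, then the condition formed by $y$ and $(m(z))_{m\in\mathcal M}$ is satisfiable on $C$.*

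**Proof.** Suppose first that $C=Z$ or $C=N$, according to the kind of the symbol. For (i), replace the new symbol by an unused variable of the same kind and apply freeness.

For (ii), let $\mathcal M_0$ consist of the monomials in $\mathcal M$ that do not contain the new symbol. Make two copies $\mathcal M'$ and $\mathcal M''$ of the others, using two different variables. Some assignment makes $\mathcal M_0\cup\mathcal M'\cup\mathcal M''$ linearly independent. The spans of $\mathcal M_0\cup\mathcal M'$ and $\mathcal M_0\cup\mathcal M''$ then meet in the span of $\mathcal M_0$, which lies in $X_\alpha$. So one of the two spans omits $y$.

For a general coset, let $n\in N$ be the value just found. If the new symbol occurs $d$ times in $m$, then

$$t^{-d}m(z_0+tn)\to m(n)\qquad(t\to\infty).$$

Linear independence is an open property, so the condition holds at $z_0+tn$ for large $t$. □

Let $\mathcal B_\alpha$ be the unital subalgebra of $\mathrm L(Z)$ generated algebraically by $L_x$, $R_x$ and $f\otimes x$, for $x\in X_\alpha$ and $f\in Z^*$. By saturation, every element of $\mathcal B_\alpha$ equals $L_z$ for some $z\in Z$. If $X_\alpha$ is closed under $b$, then it is invariant under $\mathcal B_\alpha$.

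**Lemma 4.4.** *In the situation of Lemma 4.3, suppose that the new symbol is ordinary, that $\mathcal M$ contains no variables, and that $X_\alpha$ is dense and closed under $b$. If $T\in\mathrm L(Z)\setminus\mathcal B_\alpha$, then the condition formed by $Tz$ and $(m(z))_{m\in\mathcal M}$ is satisfiable.*

**Proof.** The open set on which the $m(z)$ are linearly independent is nonempty, so it contains some $z_0\in X_\alpha$. If the assertion fails, then near $z_0$ we have

$$Tz=\sum_m c_m(z)\,m(z),$$

and the coefficients $c_m$ are differentiable by Cramer's rule. Differentiating at $z_0$ gives

$$T=\sum_mc_m(z_0)\,\mathrm Dm(z_0)+\sum_m\mathrm Dc_m(z_0)\otimes m(z_0).$$

Here $m(z_0)\in X_\alpha$. Also $\mathrm Dm(z_0)\in\mathcal B_\alpha$, by induction from the product rule

$$\mathrm D(m_1m_2)(z_0)=R_{m_2(z_0)}\,\mathrm Dm_1(z_0)+L_{m_1(z_0)}\,\mathrm Dm_2(z_0).$$

Thus $T\in\mathcal B_\alpha$, a contradiction. □

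**Proposition 4.5.** *If $b$ is saturated and $\dim N=\infty$, then there is a dense Baire subspace $X$ of $Z$, closed under $b$, such that every $T\in\mathrm L(X)$ equals $L_x|_X$ for exactly one $x\in X$.*

**Proof.** List all pairs consisting of an operator on $Z$ and a dense $G_\delta$ subset of $Z$ as $(T_\alpha,G_\alpha)$, where $\alpha$ runs over the infinite ordinals below $\mathfrak c$.

We choose vectors $g_\alpha$ for $\alpha<\mathfrak c$, and at each step declare at most one vector *forbidden*. We maintain the following properties:

(a) $(g_\beta)_{\beta<\alpha}$ is free, and $X_\alpha$ contains no vector forbidden before step $\alpha$;

(b) $X_\alpha$ is closed under $b$, and $L_{g_\beta}\in\mathcal B_\beta$ for each special $g_\beta$ with $\beta<\alpha$;

(c) $x\mapsto L_x$ is injective on $X_\alpha$.

They hold for $\alpha=0$ by Lemma 4.2, and they pass to limit ordinals.

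At step $\alpha$ we require $g_\alpha$ to satisfy a condition as in Lemma 4.3(i) for every $\mathcal M$. We also require the condition in Lemma 4.3(ii) for every $\mathcal M$ without variables and every forbidden $y$. These are fewer than $\mathfrak c$ conditions, so Lemma 4.1 applies, and (a) is preserved.

For finite $\alpha$, take $g_\alpha$ ordinary and in the $\alpha$-th member of a countable base of nonempty open sets. Then $X_\alpha$ is dense for all infinite $\alpha$. For infinite $\alpha$ there are three cases.

1. If $T_\alpha\notin\mathcal B_\alpha$, take $g_\alpha$ ordinary, imposing also the conditions of Lemma 4.4 for $T_\alpha$ and every $\mathcal M$ without variables. Then $T_\alpha g_\alpha\notin X_{\alpha+1}$, and we declare this vector forbidden.
2. If $T_\alpha\in\mathcal B_\alpha$ but $T_\alpha\ne L_x$ for all $x\in X_\alpha$, take $g_\alpha$ special, in the coset $\{z:L_z=T_\alpha\}$.
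3. If $T_\alpha=L_x$ for some $x\in X_\alpha$, take $g_\alpha$ ordinary and in $G_\alpha$.

Let us check (b). If a monomial $m$ is not a special symbol, then $L_m$ preserves $X_{\alpha+1}$, by the definition of monomials. If $g_\beta$ is special and $\beta\le\alpha$, then $L_{g_\beta}\in\mathcal B_\alpha$ preserves $X_\alpha$. These two facts show that $R_x$ preserves $X_{\alpha+1}$ for every $x\in X_\alpha$.

It follows by induction on $\beta\le\alpha$ that $\mathcal B_\beta$ preserves $X_{\alpha+1}$. Indeed, the only generators still to be considered are the $L_{g_\gamma}$ with $g_\gamma$ special and $\gamma<\beta$, and these lie in $\mathcal B_\gamma$. So $L_m$ preserves $X_{\alpha+1}$ for every monomial $m$ of $X_{\alpha+1}$, which proves (b).

To check (c), let $x\in X_{\alpha+1}$ satisfy $L_x=0$. Write $x=x_0+tg_\alpha+x_1$, where $x_0\in X_\alpha$ and $t=0$ unless we are in case 2. The term $x_1$ is a combination of monomials that contain the new symbol and are not themselves special symbols.

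Evaluating $L_x$ at $g_0$ gives $b(x_1,g_0)\in X_\alpha$. The products $(mg_0)$, for $m$ occurring in $x_1$, are distinct monomials containing the new symbol. So freeness gives $x_1=0$. The hypothesis of case 2 then gives $t=0$, and the inductive hypothesis gives $x_0=0$.

Put $X:=\bigcup_{\alpha<\mathfrak c}X_\alpha$. It is dense and closed under $b$, and $x\mapsto L_x|_X$ is injective on it. Every pair $(0,G)$ falls under case 3, so $X$ meets every dense $G_\delta$ subset of $Z$. Thus $X$ is a nonmeagre topological vector space, and hence a Baire space.

Finally, each $T\in\mathrm L(X)$ extends to some $T_\alpha$. Case 1 is impossible for this $\alpha$, since $T_\alpha g_\alpha\in X$ and $X$ contains no forbidden vector. In the other two cases $T_\alpha=L_x$ with $x\in X_{\alpha+1}$. □

Saturation turns out to be necessary as well, which gives our second main result.

**Theorem 4.6.** *For an infinite-dimensional separable Banach space $Z$, the following are equivalent:*

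(i) *There is a saturated bilinear mapping on $Z$.*

(ii) *There are a dense Baire subspace $X$ of $Z$ and a continuous bilinear mapping $a:X\times X\to X$ such that $x\mapsto a(x,\cdot)$ is a bijection from $X$ onto $\mathrm L(X)$.*

(iii) *Some dense Baire subspace of $Z$ is self-representing.*

**Proof.** (i) ⇒ (ii). Let $b$ be saturated. Fix $y_0\ne0$ and put $S:=R_{y_0}$. Since all rank one operators are represented, $S$ is onto and has infinite-dimensional kernel.

The mapping $b'(x,y):=b(Sx,y)$ represents the same operators as $b$, and $b'(\cdot,y)=R_yS$ is one of them. So $b'$ is saturated. It vanishes for $x\in\ker S$, and Proposition 4.5 applies.

(ii) ⇒ (iii) is clear.

(iii) ⇒ (i). Let $a$ satisfy (1) on the dense Baire subspace $X$. Extend it to $b$ on $Z$, and put $\mathcal B:=\{L_x:x\in Z\}$. Then $\mathcal B$ contains every operator on $Z$ that preserves $X$.

Suppose that $A:Z\to\mathrm L(Z)$ is bounded and linear, with $A(X)\subset\mathcal B$. The Banach space $\{(z,x):Az=L_x\}$ projects onto a subspace of $Z$ containing the nonmeagre set $X$. By the open mapping theorem that subspace is $Z$, so $A(Z)\subset\mathcal B$.

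Apply this observation to $Az=R_z$ and to $Az=f\otimes z$. Then apply it to $Az=L_xL_z$ with $x\in X$, and finally to $Az=L_zL_x$ with $x\in Z$. We conclude that $b$ is saturated. □

Propositions 2.4 and 4.5 now give the announced Hilbertian example.

**Corollary 4.7.** *Let $b$ be the bilinear mapping (4). There is a dense Baire subspace $X$ of $\ell_2$, with $b(X\times X)\subset X$, such that for every $T\in\mathrm L(X)$ there is exactly one $x\in X$ satisfying*

$$Ty=b(x,y),\qquad(y\in X).$$

By Proposition 2.1, neither completeness nor an estimate $\|x\|\le C\|T\|$ can be added to this statement. The exponent $2$ cannot be changed either:

**Example 4.8.** If $1\le r<\infty$ and $r\ne2$, then no dense subspace $X$ of $\ell_r$ is self-representing. Otherwise, take $y_0\in X$ and $f_0\in\ell_r^*$ with $f_0(y_0)=1$. Representing the operators $f\otimes y_0$ shows that $x\mapsto f_0\circ a(x,\cdot)$ extends to a bounded operator from $\ell_r$ onto $\ell_r^*$. For $r=1$ this contradicts separability. For $r>1$ its adjoint would embed $\ell_r$ in $\ell_{r'}$, where $r'$ is the conjugate exponent, and this is impossible. □
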